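# SINGULARLY PERTURBED MARKOV DECISION PROCESSES: A SHORT PROOF OF THE MULTIRESOLUTION COMPLEXITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating multiresolution scheme of Ho and Parpas solves a Markov decision process with two timescales by combining value iteration with corrections from an aggregate model. We give a short proof of their worst case complexity bound, with the same constants and for every nonnegative stepsize. The hypotheses are their standing bounds on the value functions, the aggregation error, and the iterates. The proof estimates only the length of a correction, and this estimate is immediate from averaging and contraction. For the stepsizes that Ho and Parpas allow, it also removes the hypothesis on the iterates, at the price of a constant that depends on the number of corrections. An example with four states shows that this dependence cannot be avoided.

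**Key words.** Markov decision processes, singular perturbations, aggregation, value iteration, multigrid methods

**AMS subject classifications.** 49L20, 90C40

## 1. Introduction.

In many controlled systems, transitions within certain groups of states are much faster than transitions between the groups. It is then natural to replace each group by a single state. This idea goes back to Simon and Ando [10], and Yin and Zhang [11] develop its asymptotic theory for Markov decision processes (MDPs). An aggregate model can also be used to speed up the solution of the original one. Schweitzer, Puterman, and Kindle [9], Bertsekas and Castañon [1], and Chen et al. [3] alternate between aggregate and full updates. Chow and Tsitsiklis [4] analyze a method that moves only from coarse to fine grids.

For singularly perturbed MDPs, Ho and Parpas [6] introduced the alternating multiresolution scheme (AMS). Their main result [6, Theorem 5.13] bounds its worst case complexity. A special case is their bound for the one-way multiresolution scheme (OWMS), which they compare with the bound for value iteration [6, Theorems 5.3, 5.4, and 5.14]. Their proof is the only one we know. It splits the error after a coarse correction into three parts: a multiple of the previous error, the error of the prolongated coarse iterate, and the fluctuation within the groups. These are estimated with three lemmas on the transfer matrices and a chain of comparisons between the two levels [6, Lemmas 5.5–5.8].

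We show that the splitting is unnecessary. It is enough to ask how far a correction moves the current vector. A correction is a multiple of the difference of two coarse vectors, and both are near the coarse value function, so the correction is short. One rearrangement then gives the recursion behind the theorem. Viewing an algorithm as a contraction with perturbed steps is classical. It is the viewpoint of Ostrowski [7] and of the error analysis of approximate value iteration [2, 5]. Our contribution is the observation that it recovers the full bound of [6]. The estimate for the starting point, the summation of the recursion, and the operation counts are routine and follow [6].

One hypothesis needs care. The standing bounds of [6] include a bound on the iterates. It is justified there for value iteration and then also used for the AMS. We state it explicitly and prove the theorem under it. We then show what holds without it, and that the theorem fails for an unbounded number of corrections if it is simply deleted.

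Section 2 defines the two models, and section 3 gives the assumptions and the cost model. Section 4 contains the scheme and the proof of the main result, Theorem 4.3. Section 5 examines the bound on the iterates and is not needed for that proof.

## 2. Multiscale Markov decision processes.

We mostly keep the notation of [6]. All norms are maximum norms.

**2.1. The fine model.** There are $mn$ states, divided into blocks $\mathcal X_1,\dots,\mathcal X_m$ of $n$ states each, and there are $L$ actions in each state. The running cost is $G^h\ge0$ and the discount rate is $\rho>0$. Under a policy $u$ the generator is

$$
(q^h_{ij})=\frac1\epsilon\hat Q(u)+W(u),\qquad 0<\epsilon<1.
$$

Here $\hat Q(u)$ and $W(u)$ are generators. The matrix $\hat Q(u)$ is block diagonal, and each of its blocks is weakly irreducible, that is, has a unique stationary distribution.

**2.2. The coarse model.** The coarse model has one state for each block. A coarse action assigns an action to every state of the block, so there are $L^n$ of them.

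The *prolongation* $I_H^h:\mathbb R^m\to\mathbb R^{mn}$ copies the $k$th entry of a vector to all states of $\mathcal X_k$. The *restriction* $I_h^H(u):\mathbb R^{mn}\to\mathbb R^m$ averages a vector over each block, with the stationary distribution under $u$ as weights. The coarse generator and cost are

$$
(q^H_{ij})=I_h^H(u)\,W(u)\,I_H^h,\qquad G^H(\cdot,u)=I_h^H(u)\,G^h(\cdot,u).
$$

## 3. Computational complexity.

**3.1. Value iteration.** At level $\ell\in\{h,H\}$ the Bellman operator is

$$
(T_\ell v)(i)=\min_u\frac{G^\ell(i,u)+\sum_{j\ne i}q^\ell_{ij}(u)\,v(j)}{|q^\ell_{ii}(u)|+\rho},
$$

where $u$ ranges over the actions of state $i$. The coefficients of $v$ are nonnegative, and their sum is at most

$$
\alpha_\ell=\max_{i,u}\frac{|q^\ell_{ii}(u)|}{|q^\ell_{ii}(u)|+\rho}<1.
$$

Hence $T_\ell$ is monotone and is a contraction with modulus $\alpha_\ell$. Its fixed point is the value function $v_\ell^\star\ge0$. If $\alpha_\ell=0$, we replace it by any number in $(0,1)$, so that its logarithm is defined. Put

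$$
N_\ell(t)=\max\left\{\frac{\log t}{|\log\alpha_\ell|},\,0\right\}.
$$

Then $\lceil N_\ell(t)\rceil$ applications of $T_\ell$ divide the distance to $v_\ell^\star$ by at least $t$.

**3.2. Model assumptions.** We use three of the standing bounds of [6, section 3.2], with a common constant $K>0$.

- **(A1)** $\|v_h^\star\|\le K$ and $\|v_H^\star\|\le K$.
- **(A2)** $\|v_h^\star-I_H^hv_H^\star\|\le K\epsilon$.
- **(A3)** $\|v_h^\star-y\|\le K$ for every fine iterate $y$ to which a coarse correction is applied.

In [6], (A1) is part of (3.8)–(3.9), (A2) is (3.10), and (A3) is displayed after (3.9). The proof of [6, Lemma 5.8] uses the companion bound $\|y\|\le K$. By (A1), each of these two bounds on $y$ implies the other after doubling $K$.

**3.3. Complexity.** As in [4, 6], we count arithmetic operations and comparisons. The data of both models, including the stationary distributions, are taken as given. One application of $T_h$ costs $O((mn)^2L)$, and one application of $T_H$ costs $O(m^2L^n)$.

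The task is to find $v$ with $\|v-v_h^\star\|\le\delta$. To stop instead when the residual is below $\delta$, replace $\delta$ by $\delta/2$ and use $\|T_hv-v\|\le(1+\alpha_h)\|v-v_h^\star\|$.

## 4. The alternating multiresolution scheme.

The parameters are the number of corrections $P\ge0$, positive integers $\tau_h$ and $\tau_H$, and a stepsize $s\ge0$.

**Algorithm 1.** The $P$-AMS of [6].

1. Set $x_0=I_H^hT_H^{\tau_H}0$.
2. For $p=1,\dots,P$, set
$$
y_p=T_h^{\tau_h}x_{p-1},\qquad w_p=I_h^Hy_p,\qquad x_p=y_p+s\,I_H^h\bigl(T_H^{\tau_H}w_p-w_p\bigr).
$$
3. Starting from $x_P$, apply $T_h$ until the error is at most $\delta$.

In step 2, the restriction uses a policy that attains the minima in $T_hy_p$. Our error estimates hold for any averaging weights. We write

$$
a=\alpha_H^{\tau_H},\qquad e_p=\|x_p-v_h^\star\|,\qquad r_p=\|y_p-v_h^\star\|.
$$

By (A1), the vector $T_H^{\tau_H}0$ is within $aK$ of $v_H^\star$. Together with (A2), this gives

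$$
e_0\le K(\epsilon+a). \tag{4.1}
$$

**4.1. The one-way scheme.** The OWMS is the case $P=0$ with $\tau_H=\lceil N_H(1/(\epsilon(1-\alpha_H)))\rceil$. For completeness we include its analysis, which is the calculation of [6, Theorems 5.3 and 5.4]. Section 4.2 does not depend on it. Define

$$
\begin{aligned}
C_{\rm OW}&=N_H\!\left(\frac1{\epsilon(1-\alpha_H)}\right)m^2L^n+N_h\!\left(\frac{K\epsilon(2-\alpha_H)}{\delta}\right)(mn)^2L,\\
C_{\rm VI}&=N_h\!\left(\frac{K}{(1-\alpha_h)\delta}\right)(mn)^2L.
\end{aligned}
$$

The second expression is the bound that [6] uses for value iteration started at zero. It is valid because the initial error is at most $K$.

THEOREM 4.1. *Under* (A1) *and* (A2), *the complexity of the OWMS is $O(C_{\rm OW})$, apart from rounding up the two iteration counts. If $\delta<K\epsilon(2-\alpha_H)$ and $\kappa:=\epsilon(2-\alpha_H)(1-\alpha_h)<1$, then $C_{\rm OW}\le C_{\rm VI}$ if and only if*

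$$
n^2\ge\frac{\log(\epsilon(1-\alpha_H))}{\log\kappa}\,\frac{|\log\alpha_h|}{|\log\alpha_H|}\,L^{n-1}.
$$

*Proof.* Here $a\le\epsilon(1-\alpha_H)$, so (4.1) gives $e_0\le K\epsilon(2-\alpha_H)$. This proves the first claim. In the second, both arguments of $N_h$ exceed $1$ and their ratio is $\kappa$, so

$$
C_{\rm VI}-C_{\rm OW}=m^2L\left(n^2\frac{|\log\kappa|}{|\log\alpha_h|}-L^{n-1}\frac{|\log(\epsilon(1-\alpha_H))|}{|\log\alpha_H|}\right).\qquad\square
$$

The condition $\kappa<1$ is used tacitly in [6] and holds whenever $\epsilon\le1/2$. It is necessary, since $\kappa\ge1$ implies $C_{\rm OW}>C_{\rm VI}$.

**4.2. Complexity analysis of the AMS.** The following lemma bounds the length of a correction.

LEMMA 4.2. *Under* (A2), $\ \|x_p-y_p\|\le s(1+a)(r_p+K\epsilon)$.

*Proof.* Every entry of $y_p$ in block $k$ is within $r_p+K\epsilon$ of $v_H^\star(k)$, and hence so is their average $w_p(k)$. By contraction, $T_H^{\tau_H}w_p$ is within $a(r_p+K\epsilon)$ of $v_H^\star$. Add the two distances and multiply by $s$. $\square$

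The main result is stated in terms of the constants of [6, (5.15)–(5.16)]:

$$
\eta=(|1-s|+sa)\,\alpha_h^{\tau_h},\qquad c=s\bigl((1+a)\epsilon+2\bigr),\qquad Z=\eta^P(\epsilon+a)+c\sum_{k=0}^{P}\eta^k.
$$

THEOREM 4.3. *Assume* (A1)–(A3), *and let $s\ge0$. Then $e_P\le KZ$, step 3 takes at most $\lceil N_h(KZ/\delta)\rceil$ iterations, and the complexity of the $P$-AMS is*

$$
O\!\left(\left[\left\lceil\max\left\{\frac{\log(KZ/\delta)}{|\log\alpha_h|},0\right\}\right\rceil+P\tau_h\right](mn)^2L+(P+1)\,\tau_H\,m^2L^n\right), \tag{4.2}
$$

*with an absolute implied constant.*

*Proof.* By Lemma 4.2,

$$
\begin{aligned}
e_p&\le r_p+s(1+a)(r_p+K\epsilon)\\
&=(1-s+sa)\,r_p+s\bigl((1+a)K\epsilon+2r_p\bigr)\\
&\le\eta\,e_{p-1}+Kc.
\end{aligned}\tag{4.3}
$$

The last step uses $r_p\le\alpha_h^{\tau_h}e_{p-1}$ in the first term and $r_p\le K$ in the second. Iterating from (4.1) gives $e_P\le KZ$, so $\lceil N_h(KZ/\delta)\rceil$ iterations suffice in step 3.

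Steps 1 and 2 apply $T_h$ a total of $P\tau_h$ times and $T_H$ a total of $(P+1)\tau_H$ times. The remaining work in a cycle, including the choice of the policy for the restriction, is $O((mn)^2L)$. Adding these costs gives (4.2). $\square$

This proves Lemmas 5.11 and 5.12 and Theorem 5.13 of [6], without their restriction $s\le2/(1+a)$. Formula (5.18) of [6] is (4.2) written without the rounding and with the constant $K$ suppressed. Suppressing $K$ amounts to measuring costs in units of $K$. In any units it changes only the implied constant when $\delta\le Z/2$, because then

$$
N_h(KZ/\delta)\le\bigl(1+\max\{\log_2K,0\}\bigr)N_h(Z/\delta).
$$

## 5. The bound on the iterates.

For value iteration started at zero, the bound in (A3) follows from monotonicity. A coarse correction need not be monotone, so that argument does not extend to the AMS.

**5.1. Removing the assumption.** Assumption (A3) is automatic whenever $KZ$ is no worse than the error bound $K$ for the zero vector. For the stepsizes of [6], it can always be arranged by enlarging $K$.

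PROPOSITION 5.1. *Assume only* (A1) *and* (A2).

(i) *If $Z\le1$, then* (A3) *holds.*

(ii) *If $s\le2/(1+a)$, then $e_p\le3^pK(a+2\epsilon)$ for $0\le p\le P$. Moreover,* (A1)–(A3), *and hence Theorem* 4.3, *hold with $3^PK$ in place of $K$.*

*Proof.* (i) Monotonicity gives $0\le T_H^{\tau_H}0\le v_H^\star$, so both $x_0$ and $v_h^\star$ have entries in $[0,K]$. With (4.1), this gives $e_0\le Kz_0$, where $z_0=\min\{1,\epsilon+a\}$. Define $z_p=\eta z_{p-1}+c$. This sequence is monotone because $\eta\ge0$. Since $z_0\le1$ and $z_P\le Z\le1$, all of $z_0,\dots,z_P$ are at most $1$. If $e_{p-1}\le Kz_{p-1}$, then $r_p\le e_{p-1}\le K$, so (4.3) applies and gives $e_p\le Kz_p$. By induction, $r_p\le K$ for every $p\le P$.

(ii) Since $r_p\le e_{p-1}$ and $s(1+a)\le2$, Lemma 4.2 gives

$$
e_p+K\epsilon\le3(e_{p-1}+K\epsilon).
$$

The first claim now follows from (4.1). As $a+2\epsilon\le3$, we also obtain $r_p\le e_{p-1}\le3^pK$. $\square$

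Thus, if $P$ is treated as a constant, the theorem of [6] needs no hypothesis on the iterates. Part (ii) can also be sharper than Theorem 4.3. If $a\le\epsilon$, it gives $e_P\le3^{P+1}K\epsilon$, whereas $KZ\ge2sK$ however small $\epsilon$ is.

**5.2. An example with four states.** We now show that (A1) and (A2) alone allow the error to grow exponentially in $P$. The example is a cycle. Cyclic chains are a known source of divergence for related aggregation methods [8].

Take $L=1$, $\rho=1$, and the blocks $\{1,2\}$ and $\{3,4\}$. Let $\omega\ge2$ and $\beta=\omega/(\omega+1)$. The jumps $1\to2$ and $3\to4$ have rate $\omega/\epsilon$, the jumps $2\to3$ and $4\to1$ have rate $\omega$, and there are no others. Both blocks of $\hat Q$ have the unique stationary distribution $(0,1)$. The moduli are $\alpha_H=\beta$ and $\alpha_h=\omega/(\omega+\epsilon)\ge\beta$. For the cost $G^h=(\beta,0,1,1+\beta)$, substitution shows that

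$$
v_h^\star=(\beta,\beta,1,1),\qquad v_H^\star=(\beta,1).
$$

So (A1) and (A2) hold with $K=1$. Choose $s=\tau_h=\tau_H=1$, which satisfies $s\le2/(1+a)$.

For an error vector $d=v-v_h^\star$, put $X=d_3-d_1$ and $Y=d_4-d_2$. A fine iteration acts by

$$
d\mapsto(\alpha_hd_2,\ \beta d_3,\ \alpha_hd_4,\ \beta d_1), \tag{5.1}
$$

and so sends $(X,Y)$ to $(\alpha_hY,-\beta X)$. A correction adds $\beta d_4-d_2$ on the first block and $\beta d_2-d_4$ on the second, and so subtracts $(1+\beta)Y$ from both $X$ and $Y$. A full cycle therefore acts by

$$
(X,Y)\mapsto\bigl(\beta(1+\beta)X+\alpha_hY,\ \beta^2X\bigr).
$$

At $x_0=(0,0,1-\beta^2,1-\beta^2)$ we have $X=Y=\beta(1-\beta)$. Both quantities are positive after every cycle, and $\beta(1+\beta)\ge10/9$. Since $\|d\|\ge X/2$,

$$
e_P\ge\tfrac12\,\beta(1-\beta)\,(10/9)^P. \tag{5.2}
$$

On the other hand, $\eta=\beta\alpha_h<1$, so $Z$ is bounded in $P$. Hence the factor $3^P$ in Proposition 5.1(ii) cannot be replaced by a subexponential one.

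The operation count (4.2) fails as well. Fix $\epsilon$ and $\delta$, and let $\omega=P\to\infty$. By (5.1), a fine iteration multiplies the norm of the error by at least $\beta\ge\exp(-1/P)$. By (5.2), step 3 then needs at least $P\log(e_P/\delta)=\Omega(P^2)$ iterations. However, $Z\le4P+6$ and $1/|\log\alpha_h|\le1+P/\epsilon$, so the expression in (4.2) is $O(P\log P)$.

## 6. Discussion.

Under the standing bounds of Ho and Parpas, their complexity theorem follows from one estimate on the length of a coarse correction. The error bound in Theorem 4.3 uses three properties of the method: both Bellman operators are contractions, restriction averages, and prolongation copies. It therefore holds for any two maximum norm contractions that satisfy (A1)–(A3), even if the averaging weights change from cycle to cycle.

The proof also clarifies what the theorem says. We never used the direction of a correction, so the bound limits the harm that corrections can do and does not certify that they help. The example of section 5.2 shows that they can be harmful even when the coarse value function is exact. A theorem that explains the gains from corrections seen in the experiments of [6] will need further assumptions.
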